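# MINIMAL PERIODS NEAR A SUPERQUADRATIC EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Benci and Rabinowitz left open whether minimal periods on the small energy levels of a superquadratic $C^1$ Hamiltonian must tend to infinity. We show that in $\mathbb R^{2n}$, $n\ge5$, they can all tend to zero. For each $\alpha<1$, and each growth exponent $\mu>2$ sufficiently close to $2$, we construct a locally $C^{1,\alpha}$ Hamiltonian with exactly $n$ periodic orbits on every positive energy level. Their minimal periods are at most one and tend to zero with the energy. No such example exists in $C^{1,1}$. The proof also gives $C^{1,\alpha}$ star-shaped hypersurfaces in these dimensions, uniformly close to the round sphere, all of whose simple closed characteristics have arbitrarily small action.

Key words: Hamiltonian system, minimal period, superquadratic, subquadratic, closed characteristic.

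## Introduction

Benci and Rabinowitz [1, Theorem 3.72] studied the system

$$\dot z=JH_z(z),\qquad z\in\mathbb R^{2n},\tag{0.1}$$

for a $C^1$ Hamiltonian which is superquadratic at the origin. On each small level $H^{-1}(a)$ they found a solution with a period $T(a)$ that tends to infinity as $a\to0$. Their Remark 3.76 points out that $T(a)$ may be a large multiple of the minimal period, and leaves open whether the minimal periods also tend to infinity. The same question arises for their Theorem 4.34, on large levels of a subquadratic Hamiltonian.

Our purpose is to show that for $n\ge5$ neither theorem can be improved in this way, whichever solutions and levels are selected.

**Theorem 0.2:** Let $n\ge5$ and $0<\alpha<1$. There is a $\mu_0=\mu_0(n,\alpha)>2$ such that, for each $\mu\in(2,\mu_0)$, some $H\in C^{1,\alpha}_{\rm loc}(\mathbb R^{2n},\mathbb R)$ has the following properties.

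$(H_1)$ There are constants $C>0$ and $\theta_1,\theta_2\in(0,\frac12)$ such that, for all $z$,
$$C^{-1}|z|^\mu\le H(z)\le C|z|^\mu,\qquad \theta_1\,z\cdot H_z(z)\le H(z)\le\theta_2\,z\cdot H_z(z).$$

$(H_2)$ For every $a>0$, (0.1) has exactly $n$ periodic solutions on $H^{-1}(a)$, up to time translation.

$(H_3)$ Their minimal periods are at most $\min(a^\kappa,a^{-\kappa})$, where $\kappa=1-2/\mu$.

**Remarks 0.3:** The range of $\alpha$ is optimal. If $H$ is $C^{1,1}$, minimal periods near the origin are bounded below. If $H$ is $C^2$ and $o(|z|^2)$, they tend to infinity. Both facts follow from an inequality of Yorke [3]; see Proposition 4.5.

Property $(H_1)$ implies the hypotheses of both Theorem 3.3 and Theorem 3.72 of [1]. Thus (0.1) has a nonconstant $T$ periodic solution for every $T>0$, but no $T>1$ is a minimal period. In this regularity class, Rabinowitz's prescribed minimal period problem [2] therefore has a negative answer for all large periods at once. Positive answers are known under convexity assumptions [4], [5], and for second order systems with even $C^2$ potentials [6].

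The geometric fact behind Theorem 0.2 is the following. Closed characteristics are always taken with their minimal period.

**Theorem 0.4:** Let $n\ge5$ and $\varepsilon>0$. There is a function on the unit sphere of $\mathbb R^{2n}$, within $\varepsilon$ of $1$ and of class $C^{1,\alpha}$ for every $\alpha<1$, whose radial graph has exactly $n$ closed characteristics. Each has action less than $\varepsilon$, and the graph is $C^\infty$ away from them.

By contrast, on a convex hypersurface enclosing the unit ball every action is at least $\pi$ [7]. For contact forms $C^3$ close to a Zoll form in dimension three, the largest action is bounded below in terms of the volume [8], [9]. It is easy to create one short orbit. The difficulty is to eliminate every long one, and for Theorem 0.2 to do so on all levels simultaneously. We know of no earlier example with either property.

We start from an irrational ellipsoid. Each of its closed orbits bounds an isotropic Möbius band, and collapsing the band onto its core halves the minimal period. Collapsing a tree in order to merge fixed points is an idea of Buhovsky, Humilière and Seyfaddini [10], who obtain homeomorphisms. Related constructions appear in [11] and, for smooth maps, in [12]. Our collapse is modelled on the cancellation of Weinstein handles [13]. The additional points here are that it preserves every class $C^{1,\alpha}$, and that it can be repeated indefinitely through hypersurfaces with no extra closed orbits.

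The examples use the failure of uniqueness for (0.1): nonperiodic solutions can reach a periodic orbit in finite time. We do not decide whether Theorem 0.4 holds for smooth hypersurfaces or for $2\le n\le4$, or whether Theorem 0.2 holds for large $\mu$.

The collapse is constructed in §1 and the bands in §2. They are combined in §3, and §4 contains the applications to (0.1).

## §1. The collapsing theorem

Let $m\ge2$. Write $x=(q,p)\in\mathbb R^m\times\mathbb R^m$ and $q=(u,y)$ with $u\in\mathbb R$. Let $\iota$ be a diagonal matrix with entries $\pm1$ which reverses $u$ and fixes $y_1$. Let $N$ be the quotient of $\mathbb R\times\mathbb R^{2m}$ by $(t,q,p)\sim(t+1,\iota q,\iota p)$. It carries the contact forms
$$\vartheta_h=dt+h\,p\cdot dq,\qquad 0<h\le1.$$
If $K>-1$ is $C^1$, the Reeb field of $\vartheta_h/(1+K)$ is continuous. It equals $\partial_t$ wherever $K$ and $dK$ vanish.

We use the Möbius band $M$ and the half cylinder $M^+$ given by
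$$M=\{|u|\le1,\ y=0,\ p=0\},\qquad M^+=\{u=0,\ p=0,\ y=(y_1,0,\dots,0),\ y_1\ge0\}.$$
Let $c=((1,0),0)$. For $0\le\sigma\le1$ put $\rho_\sigma(x)=\min_\pm|x\pm\sigma c|$ and $\Sigma_\sigma=\{\rho_\sigma=0\}$. The circle $\Sigma_\sigma$ has $t$-length $2$ if $\sigma>0$, while the core $\Sigma_0$ has $t$-length $1$.

Call a partial derivative $\partial$ *tangential* if it involves only $t$ and $q$, and let $d(\partial)$ be its order in $x$. Order zero is allowed. Given $\ell\in\{1,2\}$, $\nu\in(1,2)$ and a weight $\rho=\rho_\sigma$, define the pointwise quantities

$$[K]=\sum_{\operatorname{ord}\partial\le\ell}\rho^{d(\partial)-\nu}|\partial K|,\qquad
[K]^*=[K]+\frac{\rho}{|p|}\sum_{\substack{\operatorname{ord}\partial\le\ell\\ \partial\ \rm tangential}}\rho^{d(\partial)-\nu}|\partial K|.\tag{1.1}$$

They are defined for $\rho\ne0$ and $p\ne0$ respectively. A bound on $[K]^*$ records that $K$ vanishes on $\{p=0\}$. Multiplication by a function bounded in $C^\ell$ increases either quantity by at most a constant factor.

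For constants $R$ and $\epsilon_0$ chosen below, set
$$\Omega=\{|q|\le3R,\ |p|\le2\},$$
$$\Gamma_{\rm in}=\{|u|\le\tfrac12\}\cup\{|y|\le1-|u|\},\qquad \Gamma_{\rm out}=\{|u|\le\epsilon_0|x|\}.$$
Let $\|K\|_{\rm in}=\sup_\Omega[K]+\sup_{\Omega\cap\Gamma_{\rm in}}[K]^*$, with weight $\rho_1$. Define $\|K\|_{\rm out}$ in the same way with $\Gamma_{\rm out}$ and $\rho_0$.

**Theorem 1.2:** There are $R,\epsilon_0>0$ and, for each $h$, diffeomorphisms $\Phi_\sigma:N\to N$ for $0<\sigma\le1$ and $\Phi_0:N\setminus M\to N\setminus\Sigma_0$ with the following properties.

1° Each preserves $\vartheta_h$ and is the identity outside a fixed compact subset of $\operatorname{int}\Omega$. Moreover $\Phi_1=\mathrm{id}$, $\Phi_\sigma(\Sigma_1)=\Sigma_\sigma$ for $\sigma>0$, and $\Phi_0$ maps $M^+\setminus\Sigma_0$ onto itself.

2° Let $K$ be smooth on $\Omega\setminus\Sigma_1$ with $\|K\|_{\rm in}<\infty$. Put $K^\sigma=K\circ\Phi_\sigma^{-1}$, extended by zero on $\Sigma_\sigma$. As a function of $(\sigma,t,x)$ it is smooth where $\rho_\sigma>0$, its first derivatives vanish where $\rho_\sigma=0$, and $\partial_\sigma K^\sigma=0$ at $\sigma=0$. With $C_\nu$ independent of $h$ and $K$,

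$$\|K^0\|_{\rm out}+\sup\big(|K^\sigma|+|\partial_\sigma K^\sigma|\big)\le C_\nu\|K\|_{\rm in}\qquad(\ell=1,2),\tag{1.3}$$

$$\|K^\sigma(t,x)\|_{C^{1,\nu-1}([0,1]\times\Omega)}\le C_\nu\|K\|_{\rm in}\qquad(\ell=2).\tag{1.4}$$

The proof requires two lemmas. The first concerns changes of variables.

**Lemma 1.5:** Let $T(t,x)=(t',x')$, and let $\rho,\rho'$ be weights at $x,x'$. Suppose that, at a given point, $\rho$ and the first and second derivatives of $T$ are bounded by $C$, and
$$C^{-1}\rho\le\rho'\le C\rho,\qquad |\partial_tx'|+|\partial_t^2x'|\le C\rho,\qquad |\partial p'|\le C|p|$$
for tangential $\partial$ of order at most two. Then $[K\circ T]\le C'[K]\circ T$ and $[K\circ T]^*\le C'[K]^*\circ T$ there, where $C'$ depends only on $C$ and $m$.

*Proof:* Apply the chain rule. Whenever a $t$ derivative produces an $x'$ derivative of $K$, it also produces a factor $O(\rho)$. This gives the first estimate. In a tangential derivative of $K\circ T$, each term contains either a tangential derivative of $K$ or a tangential derivative of $p'$. Either supplies the additional factor $|p|/\rho$. ∎

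Next choose smooth functions $b_1,b_2,b_3$ as follows.

- $b_1$ is odd and nondecreasing, $b_1'(0)=\frac12$, $b_1(u)>u/2$ on $(0,1)$, and $b_1=\frac12$ on $[\frac13,\infty)$.
- $b_2(r)=r^2$ near $0$, $b_2=\frac12$ on $[\frac13,\infty)$, and $0\le rb_2'(r)\le\frac18$. This is possible because $\int_0dr/r$ diverges.
- $0\le b_3\le1$, $b_3=1$ near $[0,1]$, and $b_3=0$ on $[2,\infty)$.

Fix $R\ge2$ with $\max|b_3'|\le R/4$, and set

$$W(q)=\big(\tfrac12u-b_3(|q|/R)\,b_1(u),\ b_2(|q|)\,y\big),\qquad V(q)=W(q)-\tfrac12q.\tag{1.6}$$

Then $DW(0)=0$, $V$ is supported in $\{|q|\le2R\}$, and $\langle DV(q)v,v\rangle\le\frac14|v|^2$ for all $v$.

Let $0\le\chi(p)\le1$ be a radial cutoff, equal to $1$ near $\{|p|\le\frac12\}$ and to $0$ for $|p|\ge1$. Put
$$G=\chi(p)\,p\cdot V(q),\qquad X_G=G_p\,\partial_q-G_q\,\partial_p.$$
Let $\phi^s$ be the flow of $\frac12x+X_G$, acting trivially on $t$. It commutes with $\iota$. Since $\dot p=\frac12p-\chi\,DV^Tp$,

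$$\frac{d}{ds}|p|\ge\tfrac14|p|.\tag{1.7}$$

For $|p|\le\frac12$ the equations are $\dot q=W(q)$ and $\dot p=p-DW(q)^Tp$.

The band $M$ is invariant. Every other orbit leaves $\Omega$ and then moves radially outward. This follows from (1.7) if $p\ne0$, from the equation for $y$ if $p=0$ and $y\ne0$, and from the equation for $u$ in the remaining case. Also $\phi^{-s}\Omega\subset\Omega$ for $s\ge0$.

**Lemma 1.8:** There is an $\epsilon_0>0$, independent of $\nu$ and $\ell$, such that for $s\ge0$ and the weight $\rho_1$,
$$[K\circ\phi^{-s}]\le C_\nu e^{-\nu s/2}\|K\|_{\rm in}\quad\text{on }\Omega.$$
The same bound holds for $[K\circ\phi^{-s}]^*$ on $\Omega\cap\Gamma_{\rm out}$.

*Proof:* By continuity we may assume $p\ne0$. Fix $r\in(0,\frac12]$. A backward orbit from $\Omega$ passes through the following stages in order. Some may be absent, and (ii) may last forever.

(i) Within a time bounded in terms of $r$, it reaches $\{|p|\le\frac12,\ |q|\le R,\ |y|\le r\}$, and it remains there. This follows successively from (1.7), from $\langle W,q\rangle\ge\frac12(|q|^2-|q|)$ for $|q|\ge1$, and from the equation for $y$. Afterwards the backward equation for $u$ is $\dot u=b_1(u)-u/2$.

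(ii) It stays in $\{|u|\le r\}$ for some time.

(iii) It crosses $\{r\le|u|\le\frac12\}$ in bounded time.

(iv) It remains in $\{|u|\ge\frac12\}$, where the backward flow is the contraction by $e^{-s/2}$ about $c$ or $-c$.

An orbit with $|u|\le\frac12$ at the end of (i) lies in $\Gamma_{\rm in}$ from then on.

By Lemma 1.5, stages (i) and (iii) cost a constant factor in either quantity (1.1). A stage (iv) of duration $s$ multiplies both by exactly $e^{-\nu s/2}$.

Consider a stage (ii) of duration $s$. Given $\eta>0$, take $r$ so small that $\|DW\|\le\eta$ there. The backward map is
$$(q,p)\mapsto(q',p')=\big(w(q),\ e^{-s}Dw(q)^{-T}p\big),$$
where $w$ is the time $-s$ map of $W$. By the variational equations, $Dw^{-1}$ and the first three derivatives of $w$ are at most $C_\eta e^{C_1\eta s}$, with $C_1$ an absolute constant. The weight $\rho_1$ is comparable to $1$ during this stage.

Each term in a derivative of $K\circ\phi^{-s}$ contains either a tangential derivative of $K$, which is $O(|p'|[K]^*)$, or a derivative of $p'$. So each term contains a factor $e^{-s}$. If the derivative is tangential, each term also contains a factor $|p|$. Hence, over this stage,
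$$[K\circ\phi^{-s}]^*\le C_\eta e^{-(1-C_2\eta)s}\,[K]^*\circ\phi^{-s},$$
with $C_2$ absolute. Choose $\eta$ so that $1-C_2\eta\ge\nu/2$.

If stage (ii) is absent, the unstarred estimates prove the first assertion. If it is present, the orbit ends in $\Gamma_{\rm in}$, and the starred estimates prove it.

For $|p|\ge\frac12$ the second assertion follows from the first. For $|p|\le\frac12$, $q$ follows $W$ from the start. Since $W$ preserves $\{u=0\}$, we can fix $\epsilon_0$ so that such orbits from $\Omega\cap\Gamma_{\rm out}$ have $|u|\le\frac12$ throughout stage (i), defined with $r=\frac12$. These orbits lie entirely in $\Gamma_{\rm in}$, so the starred estimates apply. ∎

*Proof of Theorem 1.2:* Put $G'=G-p\cdot G_p$, which vanishes for $|p|\le\frac12$. Write $\sigma=e^{-s/2}$, and let $\Phi_\sigma$ be the flow, from time $0$ to time $s$, of

$$\xi_s=\sigma X_G(x/\sigma)+h\sigma^2G'(x/\sigma)\,\partial_t.\tag{1.9}$$

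This is the lift preserving $\vartheta_h$ of the Hamiltonian field of $\sigma^2G(x/\sigma)$. It is supported in $\sigma\operatorname{int}\Omega$, and the $x$ component of $\Phi_\sigma$ is $\sigma\phi^s(x)$.

Consequently, as $\sigma\to0$, the maps $\Phi_\sigma$ become independent of $\sigma$ near each point outside $M$. Their inverses do so near each point outside $\Sigma_0$. The limit defines $\Phi_0$. Since $\phi^s$ fixes $\pm c$ and $\xi_s$ is tangent to $M^+$, 1° follows.

For $x\in\Omega$ we have
$$K^\sigma(t,\sigma x)=K\big(t-t_s(x),\phi^{-s}x\big),\qquad t_s(x)=h\int_0^se^{r-s}G'(\phi^{-r}x)\,dr.$$
By (1.7), only a bounded range of $r$ contributes. Thus $t_s$ is bounded in $C^2$, uniformly in $s$ and $h$. Lemmas 1.5 and 1.8 and scaling give, with weight $\rho_\sigma$,

$$[K^\sigma]\le C_\nu\|K\|_{\rm in}\tag{1.10}$$

on $\sigma\Omega$, together with the starred bound on $\sigma\Omega\cap\Gamma_{\rm out}$.

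Any other point of $\Omega$ lies on $\sigma'\partial\Omega$ for some $\sigma'\in(\sigma,1]$. Near that point $K^\sigma=K^{\sigma'}$, and both $\rho_\sigma$ and $\rho_{\sigma'}$ are comparable to $\sigma'$. So the two bounds extend to $\Omega$ and $\Omega\cap\Gamma_{\rm out}$, also for $\sigma=0$.

Finally, $\partial_\sigma K^\sigma=2\sigma^{-1}\xi_sK^\sigma$. The field $\sigma^{-1}\xi_s$ is bounded, its first derivatives are $O(\sigma^{-1})$, and $\rho_\sigma\le C\sigma$ on its support. By (1.10), all derivatives of $K^\sigma$ in $(\sigma,t,x)$ of order $k\le\ell$ are therefore at most $C_\nu\rho_\sigma^{\nu-k}\|K\|_{\rm in}$. This proves (1.3) and the statements preceding it.

For (1.4), consider two points at distance $d$. If $\rho_\sigma\le4d$ at one of them, use the first derivative bound at both. Otherwise integrate the second derivative bound along the segment joining them. ∎

## §2. A chain of Möbius bands

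From now on $n\ge5$ and $m=n-1$. On any $\mathbb C^k$ we write $I_l=\frac12|z_l|^2$ and $\lambda=\sum I_l\,d\arg z_l$. Fix $\omega_1,\dots,\omega_n\in[1,1.1]$ with pairwise irrational ratios, and put
$$E=\sum\omega_lI_l,\qquad Y=E^{-1}(1)\subset\mathbb C^n.$$
The Reeb flow of $\lambda|_Y$ is $z_l\mapsto e^{i\omega_lt}z_l$. Its only closed orbits are the coordinate circles $\gamma_l$, of period $2\pi/\omega_l$. We attach a chain of bands to $\gamma_1$. The other circles are treated by permuting the indices cyclically.

Let $a_1=1/\omega_1$ and $A_j=2^{1-j}\pi a_1$. In $\mathbb C^m$ consider the Möbius band

$$M_1=\Big\{\big(\sqrt{2a_1}\sin\tfrac{\pi u}2\,e^{i\pi t},\ \sqrt{a_1}\cos\tfrac{\pi u}2\,e^{2\pi it},\ 0,\dots,0\big):\ t\in\mathbb R,\ |u|\le1\Big\}.\tag{2.1}$$

On it $I_1+2I_2=a_1$ and $\lambda=A_1dt$. Let $S_0$ be its boundary.

Write $w=(w_1,w_2,w_3,w')\in\mathbb C^m$, and regard $\mathbb C^m$ as the subspace $\zeta=0$ of $\mathbb C^m\times\mathbb R$. The map
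$$D(w,\zeta)=\big(2^{-1/2}(w_3,w_1,w_2,w'),\ \zeta/2\big)$$
halves the form $d\zeta+\lambda$. Put $S_j=D^jS_0$ and $M_j=D^{j-1}M_1$. Then $M_j$ has boundary $S_{j-1}$ and core $S_j$. Comparing values of $|w|$ shows that $M_j\cap M_{j+1}=S_j$ and that nonconsecutive bands are disjoint.

To place these bands in $Y$, let $Y'=\{\sum_{l\ge4}\omega_lI_l=1\}\subset\mathbb C^{n-3}$. Choose $\mathbf e\in Y'$ with only $z_4,z_5$ nonzero, and with $I_5/I_4=\varrho\in[\frac12,2]$. By Darboux's theorem there is a local chart $\Xi(w',\zeta)$ of $Y'$ with $\Xi(0)=\mathbf e$ and $\Xi^*\lambda=d\zeta+\lambda$. With $P=1-\frac12\sum_{l\le3}\omega_l|w_l|^2$, define

$$(w,\zeta)\mapsto\big(e^{i\omega_1\zeta}w_1,\ e^{i\omega_2\zeta}w_2,\ e^{i\omega_3\zeta}w_3,\ \sqrt P\,\Xi(w'/\sqrt P,\zeta)\big).\tag{2.2}$$

For $P>0$ and small $|w'|/\sqrt P$ and $|\zeta|$, this is an embedding into $Y$ which pulls $\lambda$ back to $d\zeta+\lambda$. We identify its domain with its image.

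We have $P>0$ on $M_j$ for $j\ge2$, and $P=(2\omega_1-\omega_2)I_2$ on $M_1$. Hence all the bands embed smoothly in $Y$, and $S_0$ becomes $\gamma_1$. Let $Z^1$ be their union, and let $Z^i$ be the corresponding set for $\gamma_i$.

**Lemma 2.3:** The $n$ ratios $\varrho$ can be chosen so that the sets $Z^i$ have disjoint closures, and every nonclosed Reeb trajectory of $Y$ meets $\bigcup Z^i$ at most once.

*Proof:* On $Z^1\setminus\gamma_1$, the vector $(z_4,\dots,z_n)$ is a positive multiple of $\mathbf e$. Since $\omega_4/\omega_5$ is irrational, a trajectory has this property at most once. The functions $I_l$ are conserved, so it remains to make the images of the $Z^i$ under $(I_1,\dots,I_n)$ disjoint.

The image of a band of $Z^i$ is a segment in a hyperplane $I_k+2I_l=\text{const}>0$, and this hyperplane is independent of $\varrho$. Along the segment, $I_k,I_l,I_{i+3},I_{i+4}$ vary at rates $-2,1,r,r'$ with $0<r,r'\le0.8$. The other coordinates vanish.

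Choose the ratios successively. Consider a segment already chosen, and the hyperplane $I_{k'}+2I_{l'}=\text{const}$ of a band of the next set $Z^{i'}$. If they meet in at most one point, at most one value of the new ratio is excluded. If the segment lies in the hyperplane, the rates force $(k',l')=(k,l)$. The two segments are then disjoint, because their remaining nonzero coordinates have different indices. Thus only countably many values are excluded.

The closure of $Z^1$ adds only the point $(0,0,0,\mathbf e)$. Its set of nonzero coordinates shows that it lies in no other closure. ∎

Next we thicken the bands to Lagrangian submanifolds. As in [14], set
$$\Lambda(k,l)=\big\{(s_1e^{i\theta},s_2e^{2i\theta},s_3e^{ik\theta},s_4e^{il\theta},s_5,\dots,s_m):\ s_1^2+2s_2^2+ks_3^2+ls_4^2=2a_1\big\},$$
with all parameters real. On it $\lambda=a_1d\theta$. We use only the branch $s_1>0$ near $S_0$, and the branch $s_2>0$ near $S_1$. Substitution shows that $D$ maps $\Lambda(\frac12,-\frac72)$ near $S_0$ onto $\Lambda(4,-7)$ near $S_1$.

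**Lemma 2.4:** There are Lagrangian submanifolds $\Lambda,\Lambda'\subset\mathbb C^m$ containing $M_1$, both equal to $\Lambda(4,-7)$ near $S_1$, such that $\Lambda=\Lambda(\frac12,-\frac72)$ and $\Lambda'=\Lambda(-3,0)$ near $S_0$.

*Proof:* For each of the three pairs $(k,l)$, the loop of Lagrangian planes
$$e^{ik\theta}\mathbb R\times e^{il\theta}\mathbb R\times\mathbb R^{m-4},\qquad 0\le\theta\le2\pi,$$
has Maslov index $2(k+l)=-6$. So the three loops are homotopic. Choose a smooth family of Lagrangian planes in $\mathbb C^{m-2}$, parametrized by $\theta$ and $I_2\in(0,a_1/2)$, which equals the prescribed loop near each end.

On the total space of this bundle of planes, the form $\lambda$ of $\mathbb C^{m-2}$ pulls back to $Q_1d\theta+Q_2dI_2$, with $Q_1,Q_2$ quadratic on the fibres. For small fibre vectors, define the first two complex coordinates by
$$\arg w_1=\theta,\qquad \arg w_2=2\theta+Q_2,\qquad I_1+2I_2=a_1-Q_1.$$
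On the resulting submanifold $\lambda=a_1d\theta+d(I_2Q_2)$, so it is Lagrangian. Near the ends $Q_2=0$ and $Q_1=\frac12(ks_3^2+ls_4^2)$, so it agrees with $\Lambda(k,l)$. ∎

We can now identify each band with the model of §1, taking $\iota$ to reverse exactly $u$ and $y_2$.

**Proposition 2.5:** Given $\varepsilon>0$ and a neighborhood $\mathcal V$ of $\overline{Z^1}$, there are a form $\beta_0=\lambda/f_0$ on $Y$ and smooth contact charts $\bar\Theta_j$, $j\ge1$, from neighborhoods of $M$ in $(N,\ker\vartheta_1)$ onto sets $U_j\subset\mathcal V$, with the following properties.

$(C_1)$ $\bar\Theta_j$ maps $M,\Sigma_1,\Sigma_0$ onto $M_j,S_{j-1},S_j$, and in this chart $M_{j+1}$ is given by $M^+$. Nonconsecutive sets $U_j$ are disjoint, and $\overline{U_j}$ misses $S_{j+1}$. For $j\ge2$, $\bar\Theta_{j+1}=D\bar\Theta_j$.

$(C_2)$ $f_0\in C^{1,1}$ and $|\log f_0|\le\varepsilon$. Off $\gamma_1$, the form $\beta_0$ is the image of $\lambda$ under a diffeomorphism of $Y\setminus\gamma_1$. This map fixes $M_1\setminus\gamma_1$ pointwise and is supported in $\mathcal V$, away from all $U_j$ with $j\ge2$.

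$(C_3)$ Write $\bar\Theta_j^*\beta_0=A_j\vartheta_1/(1+\bar K_j)$. For $j\ge2$, $\bar K_j$ is smooth and vanishes on $\{p=0\}$. The function $\bar K_1$ vanishes on $\{p=0,\ |y|\le\epsilon(1-|u|)\}$ for some $\epsilon>0$, and $|\partial\bar K_1|\le C\rho_1^{2-d(\partial)}$ for derivatives of order at most three.

$(C_4)$ The transition $\bar T_j=\bar\Theta_j^{-1}\bar\Theta_{j+1}$ and its inverse preserve $\{p=0\}$. Moreover $\bar T_j^*(2\vartheta_1)=\vartheta_1/(1+\bar k_j)$, where $\bar k_j=0$ on $\{p=0\}$ and $d\bar k_j=0$ on $\Sigma_1$.

*Proof:* For $j\ge2$, let $L_j$ be the germ of $D^{j-1}(\Lambda\times\mathbb R)$ along $M_j$. It has dimension $n$, and the contact form restricts to a closed form on it. For $j=1$ we use $\Lambda'\times\mathbb R$. Its image in $Y$ is singular along $\gamma_1$, so we first flatten it there.

Introduce coordinates $(\theta,v)$ near $\gamma_1$ by projecting
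$$(s_1e^{i\theta},\ v_2e^{2i\theta},\ v_3e^{-3i\theta},\ v_4,\dots,v_n),\qquad s_1=\big(2a_1-2|v_2|^2+3|v_3|^2\big)^{1/2},$$
radially onto $Y$. Then
$$\lambda|_Y=\frac{a_1d\theta+\lambda(v)}{1+Q(v)}$$
for a quadratic form $Q$. The band $M_1$ is the product of the $\theta$ circle and a ray. By (2.2), $\Lambda'\times\mathbb R$ is locally the product of this circle and the set
$$v=\big(s_2e^{i(\omega_2-2\omega_1)\zeta},\ s_3e^{i(\omega_3+3\omega_1)\zeta},\ \sqrt P\,\Xi(s'/\sqrt P,\zeta)\big),$$
where $s'=(s_4,\dots,s_m)$ and $2P=(2\omega_1-\omega_2)s_2^2-(3\omega_1+\omega_3)s_3^2$. This set is a cone, smooth near the open ray. It lies in $\{Q=0\}$, and it is Lagrangian because $\lambda|_Y$ is closed on $\Lambda'\times\mathbb R$.

In suitable unitary coordinates $v=v'+iv''$, the ray lies in $\{v''=0\}$, and near the ray the cone is a graph $v''=\nabla\varsigma(v')$. Here $\varsigma$ is homogeneous of degree two, and it vanishes with its gradient on the ray. Extend $\varsigma$ to a homogeneous function, smooth off $0$ and independent of $v''$ near the ray. Then cut it off outside a small ball.

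The Hamiltonian field $X$ of $-\varsigma$ is Lipschitz. Its lift $X-a_1^{-1}(\varsigma+\lambda(X))\partial_\theta$ preserves $a_1d\theta+\lambda(v)$. The time one map of this lift fixes $M_1$. Near $\gamma_1$ it has the form $(\theta,\psi(v))$, where $\psi$ is homogeneous of degree one and flattens the cone into $\{v''=0\}$ near the ray.

Let $\beta_0$ be the image of $\lambda|_Y$ under this map. Near $\gamma_1$ its denominator is $1+Q\circ\psi^{-1}$, and $Q\circ\psi^{-1}$ is homogeneous of degree two and smooth off $0$. For a small enough ball, $(C_2)$ holds.

The image of $\Lambda'\times\mathbb R$ now extends across $\gamma_1$, by $\{v''=0\}$, to a smooth germ $L_1$ along $M_1$. A positive multiple of $\lambda|_{L_1}$ is closed: use $a_1d\theta$ near $\gamma_1$, and $\beta_0|_{L_1}$ along $M_1\setminus\gamma_1$. These agree on a conical neighborhood of the ray.

We next choose coordinates on $L_1$ and on $\Lambda\times\mathbb R$. Near $S_1$, use the parameters of $\Lambda(4,-7)$ to put
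$$u=\tfrac2\pi\arcsin\big(s_1/\sqrt{2a_1}\big),\qquad y=(s_3,\dots,s_m,\zeta).$$
Their monodromy around $S_1$ is $\iota$, and $M_2$ is given by $u=0$ and $y=(y_1,0,\dots,0)$ with $y_1\ge0$. The band retracts onto its core, so $u$ and $y$ extend along it, with $u$ the parameter in (2.1) and $y$ normal coordinates. Extend the parameter $t$ so that the closed form is $A_1dt$.

We apply the neighborhood theorem for pre-Lagrangian submanifolds (see [15]) in the following form. If a contact form on a $(2n-1)$-manifold restricts to $dt$ on an $n$-dimensional submanifold $L$ with coordinates $(t,q)$, then these extend to coordinates in which $L=\{p=0\}$ and the contact structure is $\ker(dt+p\cdot dq)$. Indeed, $\ker dt\subset TL$ is a Lagrangian subbundle of the contact structure. A Lagrangian complement identifies the two structures along $L$, and Gray's argument then applies with $L$ fixed.

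This gives $\bar\Theta_1$. Transporting the chart for $\Lambda\times\mathbb R$ by $D^{j-1}$ gives the other $\bar\Theta_j$. Shrinking the domains yields $(C_1)$.

Since $L_j=L_{j+1}$ near $S_j$, with the same closed form, $\bar T_j$ preserves $\{p=0\}$ and $\bar k_j$ vanishes there. The circle $\Sigma_1$ is a Reeb orbit of both $\vartheta_1$ and $\bar T_j^*\vartheta_1$. Hence $d\bar k_j$ vanishes on the contact planes along $\Sigma_1$, which proves $(C_4)$. For the same reason, the ratio of $A_1\vartheta_1$ to $a_1d\theta+\lambda(v)$ is smooth and equals $1$ to second order along $\gamma_1$. Together with the homogeneity of $Q\circ\psi^{-1}$, this gives the bound in $(C_3)$. The vanishing statements in $(C_3)$ follow from the choice of $t$. ∎

By shrinking once more, we assume that the charts and these properties extend beyond the closures of their domains. There are only two distinct transition maps, so their derivatives are bounded independently of $j$.

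## §3. A family of star-shaped hypersurfaces

**Theorem 3.1:** Let $n\ge5$, let $E$ be as in §2, and let $\varepsilon>0$. There is a positive function $F(\tau,z)$ on $\mathbb R\times(\mathbb C^n\setminus\{0\})$, homogeneous of degree two in $z$ and independent of $\tau$ for $\tau\le0$, such that:

$(F_1)$ $|\log(F/E)|\le\varepsilon$ and $|\partial_\tau\log F|\le\varepsilon$.

$(F_2)$ For each $\alpha<1$ there is a $C_\alpha>1$ with $\|F\|_{C^{1,\alpha}((-\infty,j]\times Y)}\le C_\alpha^{\,j}$ for all $j\ge1$.

$(F_3)$ The hypersurface $F(\tau,\cdot)=1$ has exactly $n$ closed characteristics and is smooth away from them. Their actions are $2^{-j}\,2\pi/\omega_l$, where $j=\max(0,\lfloor\tau\rfloor)$.

We collapse $M_j$ as $\tau$ runs from $j-1$ to $j$. Each collapse costs the factor $C_\nu$ in (1.3). To obtain $(F_1)$ we compensate for this by making the charts thin.

Choose $r\in(0,\frac12)$ so that $\bar\Theta_j$ maps $\{|q|\le r,\ p=0\}$ into $U_j$, away from $\overline{U_{j-1}}$ if $j\ge2$, and so that $\bar K_1$ vanishes on this set. Put $\delta_0=r/(3R)$.

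Next choose $\epsilon_1>0$ and put $\Delta=\{|y|\le\epsilon_1(1-|u|)\}$. For small $\epsilon_1$, the set $\Delta\cap\{p=0\}$ lies in every chart domain and $\bar K_1$ vanishes on it. Also its image points under $\bar T_j$, where that map is defined, satisfy

$$|u'|\le\min\big(\tfrac12\epsilon_0|q'|,\ \tfrac14\delta_0\big).\tag{3.2}$$

Indeed $|u'|\le C|y|$, because $\bar T_j$ maps $M$ into $M^+$, while $|q'|\ge C^{-1}\rho_1$.

For small $\delta>0$, choose a diffeomorphism $g(u,y)=(g_1(u),g_2(u)y)$ as follows.

- $g_1$ is odd, equals $\delta_0u$ on $[0,\frac13]$, and equals $1+\delta(u-1)$ on $[\frac12,\infty)$.
- $g_2$ is even, nonincreasing on $[0,\infty)$, equals $\delta_0$ on $[0,\frac14]$, and equals $\delta\epsilon_1/(6R)$ on $[\frac13,\infty)$.

Then

$$g\big(\Gamma_{\rm in}\cap\{|q|\le3R\}\big)\subset\{|q|\le r\}\cup\Delta.\tag{3.3}$$

The rest of $\{|q|\le3R\}$ is mapped within $C\delta$ of $(\pm1,0)$. The map
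$$\hat g_h(t,q,p)=\big(t,\ g(q),\ h\,Dg(q)^{-T}p\big)$$
pulls $\vartheta_1$ back to $\vartheta_h$. For small $h$, depending on $\delta$, the charts
$$\Theta_j=\bar\Theta_j\circ\hat g_{h^j}:\Omega\to U_j$$
are defined. Let $T_j=\Theta_j^{-1}\Theta_{j+1}$, on the part of $\Omega$ where it is defined. Below, $C$ is independent of $\delta,h,j$, and $C_\delta$ is independent of $h,j$.

**Lemma 3.4:** If $\delta$, and then $h$, are small enough, the domain of $T_j$ contains $\Omega\cap\{|u|\ge\frac12\}$. Taking suprema over that domain, for $\ell=1$ and $\nu=\frac32$ we have
$$\|K\circ T_j\|_{\rm in}\le(C\delta+C_\delta h^{1/2})\|K\|_{\rm out}.$$
Also $\|\bar K_1\circ\hat g_h\|_{\rm in}\le C\delta+C_\delta h^{1/2}$. For $\ell=2$ and any $\nu$, both inequalities hold with $C\delta+C_\delta h^{1/2}$ replaced by a constant independent of $j$.

*Proof:* Write $T_j(t,q,p)=(t',q',p')$. By $(C_4)$, $(t',q')$ is a smooth function of $(t,q,h^{j+1}p)$, and
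$$p'=h\,B(t,q,h^{j+1}p)\,p$$
with $B$ smooth and invertible. These functions do not depend on $h$, or on $j\ge2$. Put $\rho=\rho_1(x)$ and $\rho'=|x'|$. Since $T_j$ maps $\Sigma_1$ onto $\Sigma_0$,

$$\begin{gathered}C_\delta^{-1}h\rho\le\rho'\le C_\delta\rho,\qquad |\partial_tx'|+|\partial_t^2x'|\le C_\delta\rho,\\ |\partial_pT_j|\le C_\delta h,\qquad |\partial p'|\le C_\delta h|p|\end{gathered}\tag{3.5}$$

for tangential $\partial$ of order at most two. The first and second derivatives of $T_j$ are bounded by $C_\delta$.

On $\{|u|\ge\frac12\}$, $g$ contracts by at least the factor $\delta$, and near the core $g^{-1}$ is multiplication by the fixed number $1/\delta_0$. So for small $h$, the map $T_j$ is defined there and

$$\rho'+|\partial_tx'|\le C\delta\rho,\qquad|\partial_xT_j|\le C\delta,\qquad|\partial_tt'|\le C.\tag{3.6}$$

Moreover $T_j$ maps $\Gamma_{\rm in}$ into $\Gamma_{\rm out}$. Indeed, at $p=0$, (3.2) and (3.3) give $|u'|\le\frac12\epsilon_0|q'|$. Restoring $p$ changes $q'$ by at most $C_\delta h^{j+1}|p|\le C_\delta h|p'|$. The assertion about $T_j$ for $\ell=2$ now follows from Lemma 1.5.

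Let $\ell=1$, $\nu=\frac32$ and $\|K\|_{\rm out}=1$. On $\{|u|\ge\frac12\}$, (3.6) gives $[K\circ T_j]\le C\delta$. The remaining points lie in $\Gamma_{\rm in}$. At the image of any point of $\Gamma_{\rm in}$, (3.5) gives
$$|K|+|K_t|\le C_\delta h\rho^{1/2}|p|,\qquad |K_q|\le C_\delta h^{1/2}\rho^{-1/2}|p|,\qquad |K_p|\le C_\delta\rho^{1/2}.$$
The chain rule and (3.5) then give $[K\circ T_j]^*\le C_\delta h^{1/2}$.

Finally, $\hat g_h$ also satisfies (3.5) and (3.6), with $\rho'=\rho_1(x')$. By $(C_3)$, $[\bar K_1]$ is bounded. So is $[\bar K_1]^*$ when $q$ belongs to the right side of (3.3). This is immediate if $|p|\ge\rho_1/2$, and otherwise follows by integrating in $p$ from $p=0$. The same argument therefore applies to $\bar K_1\circ\hat g_h$. ∎

*Proof of Theorem 3.1:* Apply Proposition 2.5 with $\varepsilon/2$. Fix a smooth $\sigma:[0,1]\to[0,1]$ which equals $1$ near $0$ and vanishes exactly at $1$. Put $\beta_\tau=\beta_0$ for $\tau\le0$. Given $\beta_{j-1}$, define $K_j$, and then $\beta_\tau$ for $j-1\le\tau\le j$, by
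$$\Theta_j^*\beta_{j-1}=\frac{A_j\vartheta_{h^j}}{1+K_j},\qquad \Theta_j^*\beta_\tau=\frac{A_j\vartheta_{h^j}}{1+K_j^{\sigma(\tau-j+1)}}.$$
Here Theorem 1.2 is used with parameter $h^j$. Outside $\Theta_j(\Omega)$ put $\beta_\tau=\beta_{j-1}$.

We estimate $K_j$ inductively. First, $K_1=\bar K_1\circ\hat g_h$. On the domain of $T_j$,
$$1+K_{j+1}=(1+k)(1+K_j^0\circ T_j),\qquad k=\bar k_j\circ\hat g_{h^{j+1}}.$$
By $(C_4)$, both $[k]^*$ and the $C^2$ norm of $k$ are at most $C_\delta h^{j+1}$. On the rest of $\Omega$ no earlier collapse has changed the form, so $K_{j+1}=\bar K_{j+1}\circ\hat g_{h^{j+1}}$. There $\rho_1\ge\frac12$, and $(C_3)$ gives $[K_{j+1}]^*\le C_\delta h^{j+1}$.

Let $B_j=\|K_j\|_{\rm in}$ for $\ell=1$ and $\nu=\frac32$. By (1.3) and Lemma 3.4,
$$B_1\le C\delta+C_\delta h^{1/2},\qquad B_{j+1}\le(C\delta+C_\delta h^{1/2})B_j+C_\delta h^{j+1}.$$
Given a small $\eta>0$, fix $\delta$ and then $h$ so that $B_j\le\eta^j$ for all $j$. For $\ell=2$ and any $\nu$, the same argument gives $\|K_{j+1}\|_{\rm in}\le C'(1+\|K_j\|_{\rm in})$ with $C'$ independent of $j$. These norms therefore grow at most exponentially.

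Carry out this construction for all $n$ chains, in disjoint neighborhoods. Write $\beta_\tau=\lambda/f_\tau$, and let $F(\tau,\cdot)$ be the extension of $f_\tau$ which is homogeneous of degree two. By (1.3), $|\partial_\tau\log F|\le C\eta^j$ on $[j-1,j]$. This gives $(F_1)$ for small $\eta$.

On $[j-1,j]$, the difference $f_\tau-f_{j-1}$ is $(K_j^\sigma-K_j)\circ\Theta_j^{-1}$ times a smooth factor. The $C^2$ norms of that factor and of $\Theta_j^{-1}$ grow at most exponentially, by $(C_1)$ and the definition of $\Theta_j$. Also $\partial_\tau f_\tau=0$ at the integers, from both sides. Thus (1.4), with $\nu=1+\alpha$, gives $(F_2)$.

For $(F_3)$, radial projection identifies closed characteristics with periodic Reeb trajectories of $\beta_\tau$, and actions with periods. For $j\le\tau<j+1$, the form $\beta_\tau$ is the image of $\beta_j$ under a smooth diffeomorphism. So it suffices to consider $\beta_j$.

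Let $X$ be the union of the $n$ circles $S_j$. Let $Z$ be the union of the $\gamma_l$ and the first $j$ bands of every chain. Each collapse preserves the next band minus its boundary, and fixes all later bands. Composing the map in $(C_2)$ with the collapses therefore gives a diffeomorphism
$$\Pi:Y\setminus Z\to Y\setminus X,\qquad \Pi^*\beta_j=\lambda.$$
By Theorem 1.2, each circle of $X$ is a Reeb orbit with the period stated in $(F_3)$.

Consider any periodic Reeb trajectory of $\beta_j$. It cannot avoid $X$, because the linear flow has no closed orbit in $Y\setminus Z$. If it is not contained in $X$, there is a bounded open time interval on which it lies outside $X$, with both endpoints in $X$. Its preimage under $\Pi$ is a segment of a nonclosed linear trajectory. This segment leaves every compact subset of $Y\setminus Z$ at both ends, so both of its endpoints lie in $Z$. That contradicts Lemma 2.3. Hence the trajectory lies in $X$, and $(F_3)$ follows. ∎

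*Proof of Theorem 0.4:* In Theorem 3.1 take the $\omega_l$ close to $1$, the tolerance small, and $\tau$ large. Then dilate the hypersurface by $2^{-1/2}$. ∎

## §4. Applications to superquadratic and subquadratic Hamiltonian systems

We use the hypersurfaces of §3 as the levels of a single Hamiltonian.

**Proposition 4.1:** Let $\mu>1$, $\mu\ne2$, $\kappa=1-2/\mu$ and $b=2\kappa/\log2$. Take $F$ from Theorem 3.1 with $3\varepsilon<1-|\kappa|$. Then

$$F(-b\log H(z),z)=H(z)^{2/\mu}\tag{4.2}$$

defines a positive function $H$ on $\mathbb R^{2n}\setminus\{0\}$ which is locally $C^{1,\alpha}$ for every $\alpha<1$. A constant multiple of $H$ satisfies $(H_1)$–$(H_3)$ there, except that $\theta_1,\theta_2\in(\frac12,1)$ if $\mu<2$.

*Proof:* Put $d=1-\kappa+b\,\partial_\tau\log F$. By $(F_1)$,
$$|d-(1-\kappa)|\le|b|\varepsilon<|\kappa|(1-|\kappa|).$$
Thus $d$ stays in a compact subinterval of $(0,1)$ if $\mu>2$, and of $(1,2)$ if $\mu<2$.

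The function $s\mapsto(2/\mu)s-\log F(-bs,z)$ has derivative $d$, so it has a unique zero $s=\log H(z)$. The implicit function theorem gives the regularity of $H$, and

$$H_z=\frac{H\,F_z}{d\,F},\qquad H=\frac d2\,z\cdot H_z.\tag{4.3}$$

Together with $(F_1)$, this proves $(H_1)$.

The level $H^{-1}(a)$ is the hypersurface in $(F_3)$, for $\tau=-b\log a$, dilated by $a^{1/\mu}$. This proves $(H_2)$. If $T$ is a minimal period on this level, its action satisfies
$$\frac{aT}2\le\frac12\int_0^Tz\cdot H_z\,dt\le2\pi\,2^{-j}a^{2/\mu}.$$
Since $2^{-j}\le\min(1,2a^{2\kappa})$, we obtain $T\le8\pi\min(a^\kappa,a^{-\kappa})$. Replacing $H$ by $LH$, with $L\ge1$, multiplies this bound by at most $L^{|\kappa|-1}$. For large $L$, $(H_3)$ follows. ∎

*Proof of Theorem 0.2:* Restrict $\mu$ to $(2,4)$ and take $\varepsilon=\frac17$, so that $F$ and $C_\alpha$ are independent of $\mu$. Put $H(0)=0$. Only the regularity at the origin remains to be proved.

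For $0<r\le1$, the function $H^r(z)=r^{-\mu}H(rz)$ satisfies (4.2) with the first argument of $F$ increased by $b\mu\log(1/r)$. On the shell $\frac14\le|z|\le4$, it is bounded above and below independently of $r$. Since $b\mu\le3(\mu-2)$, $(F_2)$ bounds the relevant $C^{1,\alpha}$ norm of $F$ by
$$N_r=Cr^{-3(\mu-2)\log C_\alpha}.$$

By (4.3), $H^r$ has Lipschitz constant at most $CN_r$. Hence $F_z$ and $d$, evaluated as in (4.2), have Hölder seminorms at most $CN_r^2$. Using (4.3) again gives $\|H^r\|_{C^{1,\alpha}}\le CN_r^3$ on the shell.

Choose $\mu_0\in(2,4)$ with $9(\mu_0-2)\log C_\alpha\le1-\alpha$. For $\mu<\mu_0$ we have $N_r^3\le Cr^{\alpha-1}$. Scaling back, on $r/4\le|z|\le4r$ the gradient $H_z$ is at most $Cr^\alpha$, and its $\alpha$-Hölder seminorm is at most $C$. These two bounds imply that $H$ is $C^{1,\alpha}$ near $0$. ∎

In the subquadratic case the exponent is unrestricted.

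**Theorem 4.4:** Let $n\ge5$ and $1<\mu<2$. There is an $H\in C^1(\mathbb R^{2n},\mathbb R)$, locally $C^{1,\alpha}$ away from $0$ for every $\alpha<1$, which satisfies $(H_1)$–$(H_3)$ with $\theta_1,\theta_2\in(\frac12,1)$. In particular, all minimal periods on $H^{-1}(a)$ tend to zero as $a\to\infty$.

*Proof:* Apply Proposition 4.1. Now $b<0$, so near the origin $H$ is a constant multiple of $F(0,\cdot)^{\mu/2}$. This function is $C^1$ at $0$ because $\mu>1$. ∎

Thus the periods in Theorem 4.34 of [1] cannot be taken minimal either. We conclude with the lower bound mentioned in Remarks 0.3. For $\alpha=1$ it is a weak form of Yorke's inequality [3].

**Proposition 4.5:** Let $z$ be a nonconstant $T$ periodic solution of (0.1) with energy $a>0$. Suppose that, on its orbit, $z\cdot H_z\ge2H$ and $H_z$ has $\alpha$-Hölder constant $L$, where $0<\alpha\le1$. Then
$$L^2T^{1+\alpha}\ge(2a)^{1-\alpha}.$$
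For $\alpha=1$, the assumptions on $a$ and $z\cdot H_z$ are unnecessary.

*Proof:* Let $v=\max|\dot z|$. The orbit has diameter at most $vT$, and $\dot z$ has mean zero. Hence $v\le L(vT)^\alpha$, which settles the case $\alpha=1$. In general,
$$2aT\le\int_0^T(z(t)-z(0))\cdot H_z\,dt\le v^2T^2.$$
Eliminating $v$ gives the result. ∎

For $\alpha<1$, minimal periods under $(H_1)$ can therefore decay no faster than a power of $a$ as $a\to0$, and Theorem 0.2 shows that power decay occurs. For $\alpha=1$ they are bounded below near the origin. If $H$ is $C^2$ and $o(|z|^2)$, the Lipschitz constant of $H_z$ tends to zero on shrinking balls, so the minimal periods there tend to infinity.
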